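# GAP FUNCTION ITERATIONS FOR VECTOR EQUILIBRIUM PROBLEMS: CONVERGENCE RATES AND NONCONVERGENT ORBITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The D-gap function without scalarization for a weak vector equilibrium problem is built from a map $y_\alpha$ whose fixed points are the solutions. We ask whether iterating this map solves the problem. For quadratic regularization, cocoercive data and $\alpha$ above the usual threshold, the regularized gap function is nonincreasing along every feasible orbit and is $O(1/k)$ along bounded ones. If, in addition, the problem is an affine vector variational inequality on a polyhedron, then bounded orbits converge. Neither affinity nor polyhedrality can be dropped. In either case, with two criteria and in a suitable dimension, the cluster set of a bounded orbit can be a copy of any nonempty compact connected subset of a Euclidean space. We also construct a solvable cocoercive problem on $\mathbb R^3$ with an unbounded orbit along which the gap stays away from zero.

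**Key words:** *vector equilibrium problem, D-gap function, cocoercivity, last-iterate rate, cluster set*

**Mathematics Subject Classification:** *49J40, 47J25, 90C29, 90C33*

## 1 Introduction

Vector equilibrium problems describe equilibria under several criteria that need not come from objective functions. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f=(f_1,\dots,f_m):\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ satisfy $f(x,x)=0$. We consider

$$weakVEP:\qquad\text{Find } x\in K \text{ such that } f(x,y)\notin-\operatorname{int}\mathbb R^m_+,\quad\forall y\in K. \tag{1.1}$$

The choice $f_i(x,y)=\langle F_i(x),y-x\rangle$ gives the weak Stampacchia vector variational inequality $(SVVI)^w$. If the $F_i$ are gradients of convex functions, its solutions are their weak Pareto minimizers.

Fukushima's regularized gap function [8] and the D-gap function [17] were extended to $(SVVI)^w$ by Charitha and Dutta [6], and to $weakVEP$ by Charitha [5]. Related merit functions for vector optimization appear in [15]. To obtain a D-gap function free of scalarization parameters, [5] uses a map which, for quadratic regularization, reads

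$$y_\alpha(x)=\operatorname*{argmin}_{y\in K}\Big\{\max_{1\le i\le m}f_i(x,y)+\frac\alpha2\|y-x\|^2\Big\}. \tag{1.2}$$

It is shown there that fixed points of $y_\alpha$ are solutions, and the gap functions are proposed as stopping criteria. Since each evaluation of this D-gap function produces the point $y_\alpha(x)$, it is natural to ask whether the iteration

$$x_0\in K,\qquad x_{k+1}=y_\alpha(x_k) \tag{1.3}$$

already solves the problem. We call such a sequence an *orbit*.

Two cases of $(SVVI)^w$ are understood. For $m=1$, (1.3) is the projection method, which converges for large $\alpha$ on solvable cocoercive problems [2, 18]. For gradient maps, it is the multiobjective projected gradient method [7, 9] with a constant step, whose rates were obtained by Tanabe, Fukuda and Yamashita [14]. For convex objectives with Lipschitz gradients and large $\alpha$, the distance to any point dominating all iterates is nonincreasing [14, Lemma 5.2], so bounded orbits converge.

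Both arguments need a reference point whose distance to the iterates decreases. Methods for vector equilibrium problems such as [10] use a point $x^*$ with $f(y,x^*)\in-\mathbb R^m_+$ for all $y\in K$. In our setting such a point solves all $m$ scalar problems at once, so it does not exist when the criteria conflict. To our knowledge, (1.3) has not been analysed for conflicting criteria that have no potentials.

We show that the classical rates for the gap survive in this generality, while convergence of the iterates does not. Section 2 proves a descent inequality for the regularized gap function. Section 3 derives a linear rate for strongly monotone Lipschitz data and an $O(1/k)$ rate for bounded orbits of cocoercive problems. It also proves that the latter orbits converge for affine maps on polyhedra. Section 4 constructs cocoercive problems with two criteria whose orbits escape to infinity or have a prescribed cluster set.

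## 2 Descent of the Regularized Gap Function

The following assumption is in force throughout.

**Assumption A.** Each $f_i$ is continuous, and $f_i(x,\cdot)$ is convex and differentiable for every $x$.

Let $G_i(x,y)=\nabla_yf_i(x,y)$, so that $G_i(x,y)=F_i(x)$ for $(SVVI)^w$. For $\xi$ in the unit simplex $S^m$, write $f_\xi=\sum_i\xi_if_i$, and define $G_\xi$ and $F_\xi$ likewise. The regularized gap function is

$$\phi_\alpha(x)=\max_{y\in K}\Big\{-\max_if_i(x,y)-\frac\alpha2\|y-x\|^2\Big\},\qquad\alpha>0,$$

and its unique maximizer is $y_\alpha(x)$. The function $\phi_\alpha$ is nonnegative on $K$, and its zeros in $K$ are the solutions of $weakVEP$ [5, Theorem 2.12 and Proposition 2.15]. As a supremum of continuous functions, it is lower semicontinuous. Hence, if $\phi_\alpha(x_k)\to0$ along an orbit, every cluster point is a solution.

The D-gap function $\zeta_{\alpha\beta}=\phi_\alpha-\phi_\beta$, $\alpha<\beta$, satisfies $0\le\zeta_{\alpha\beta}\le\phi_\alpha$ on $K$. It therefore inherits all the upper bounds below.

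We use the following conditions, each required for all $i$ and all $x,x',y$, with positive constants.

C1) $\|G_i(x,y)-G_i(x',y)\|\le L\|x-x'\|$.

C2) $\langle G_i(x,y)-G_i(x',y),x-x'\rangle\ge\mu\|x-x'\|^2$.

C3) $\langle G_i(x,y)-G_i(x',y),x-x'\rangle\ge\ell^{-1}\|G_i(x,y)-G_i(x',y)\|^2$.

Conditions C1) and C2) are the Lipschitz and strong monotonicity hypotheses behind the error bounds in [5]. Together they imply the cocoercivity condition C3).

**Lemma 2.1.** *A point $y\in K$ equals $y_\alpha(x)$ if and only if there is a $\xi\in S^m$, supported on indices at which $\max_if_i(x,y)$ is attained, such that*

$$\langle G_\xi(x,y)+\alpha(y-x),z-y\rangle\ge0,\quad\forall z\in K. \tag{2.1}$$

*Proof.* This is the optimality condition for the convex problem (1.2), written with the subdifferential formula for a finite maximum. □

We call such a $\xi$ a *weight at $x$*. The next result controls one step of (1.3) regardless of how the weight changes afterwards.

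**Theorem 2.2.** *Let $x\in K$, $y=y_\alpha(x)$, $d=y-x$ and $d^+=y_\alpha(y)-y$. Let $\xi$ be a weight at $x$, and put $e_i=G_i(y,y)-G_i(x,y)$ and $e=\sum_i\xi_ie_i$. Then*

$$\|d\|^2\le\frac2\alpha\phi_\alpha(x),\qquad\frac2\alpha\phi_\alpha(y)\le\Big\|d-\frac e\alpha\Big\|^2-\Big\|d-\frac e\alpha-d^+\Big\|^2. \tag{2.2}$$

*If C3) holds and $\alpha>\ell/2$, then with $\tau=2\alpha/\ell-1$ and $\gamma=1-\ell/(2\alpha)$,*

$$\frac2\alpha\phi_\alpha(y)\le\|d\|^2-\frac\tau{\alpha^2}\sum_i\xi_i\|e_i\|^2, \tag{2.3}$$

$$\frac2\alpha\phi_\alpha(y)\le\|d\|^2-\gamma\|d^+-d\|^2. \tag{2.4}$$

*Proof.* The objective in (1.2) is $\alpha$-strongly convex, vanishes at $x\in K$, and attains its minimum $-\phi_\alpha(x)$ at $y$. This gives the first inequality in (2.2).

For $z\in K$, convexity and (2.1) give

$$\max_if_i(y,z)\ge f_\xi(y,z)\ge\langle G_\xi(y,y),z-y\rangle\ge\langle e-\alpha d,z-y\rangle .$$

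Taking $z=y_\alpha(y)$, we get $\phi_\alpha(y)\le\langle\alpha d-e,d^+\rangle-\frac\alpha2\|d^+\|^2$, which is the second inequality in (2.2).

Now assume C3) and put $E=\sum_i\xi_i\|e_i\|^2$. Then $\langle e,d\rangle\ge E/\ell$ and $\|e\|^2\le E$, so

$$\|d-e/\alpha\|^2\le\|d\|^2-\tau E/\alpha^2\le\|d\|^2-\tau\|e/\alpha\|^2 .$$

This proves (2.3). To obtain (2.4), apply $\tau\|a\|^2+\|b\|^2\ge\frac\tau{1+\tau}\|a+b\|^2$ with $a=e/\alpha$ and $b=d-e/\alpha-d^+$, and note that $\tau/(1+\tau)=\gamma$. □

## 3 Convergence Results

Throughout this section, $(x_k)$ is an orbit and $d_k=x_{k+1}-x_k$.

**Theorem 3.1.** *Assume C1), C2) and $\alpha>L^2/(2\mu)$, and let $\kappa=(1-2\mu/\alpha+L^2/\alpha^2)^{1/2}<1$. Then $\phi_\alpha(x_{k+1})\le\kappa^2\phi_\alpha(x_k)$, and the orbit converges to a solution $x^*$ with*

$$\|x_k-x^*\|\le\frac1{1-\kappa}\sqrt{\frac2\alpha\phi_\alpha(x_k)} .$$

*Proof.* In Theorem 2.2 we have $\langle e,d\rangle\ge\mu\|d\|^2$ and $\|e\|\le L\|d\|$, so $\|d-e/\alpha\|\le\kappa\|d\|$. The first claim follows from (2.2). Consequently $\|d_{k+j}\|\le\kappa^j\sqrt{2\phi_\alpha(x_k)/\alpha}$, and summing over $j\ge0$ gives the second. □

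For unconstrained $(SVVI)^w$, this is essentially Nadler's argument [12] for set-valued contractions. Without strong monotonicity a different argument is needed.

**Theorem 3.2.** *Assume C3) and $\alpha>\ell/2$.*

(i) *The sequences $\phi_\alpha(x_k)$ and $\|d_k\|$ are nonincreasing.*

(ii) *If $k\ge1$ and $x_0,\dots,x_k$ lie in a ball of radius $R$, then*

$$\phi_\alpha(x_{k+1})\le\frac\alpha2\|d_k\|^2\le\frac{\alpha R^2}{2k^2}\Big(1+\sqrt{1+k/\gamma}\Big)^2\le\frac{3\alpha R^2}{\gamma k}.$$

(iii) *Suppose that for each $i$ there is an $\bar x_i\in K$ with $f_i(\bar x_i,y)\ge0$ for all $y\in K$. Then $\phi_\alpha(x_k)\to0$, whether or not the orbit is bounded.*

*Proof.* By (2.2) and (2.4),

$$\|d_{k+1}\|^2\le\frac2\alpha\phi_\alpha(x_{k+1})\le\|d_k\|^2-\gamma\|d_{k+1}-d_k\|^2,\qquad\|d_k\|^2\le\frac2\alpha\phi_\alpha(x_k). \tag{3.1}$$

This gives (i) and shows that $\sum_k\|d_{k+1}-d_k\|^2<\infty$.

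(ii) Let $c$ be the centre of the ball and put $u_j=x_j-c-jd_j$. Then also $u_j=x_{j+1}-c-(j+1)d_j$. For $j<k$ and $t=(j+1)\|d_{j+1}-d_j\|$, (3.1) yields

$$\begin{aligned}\|u_{j+1}\|^2-\|u_j\|^2&=-2(j+1)\langle x_{j+1}-c,d_{j+1}-d_j\rangle+(j+1)^2\big(\|d_{j+1}\|^2-\|d_j\|^2\big)\\&\le2Rt-\gamma t^2\le R^2/\gamma .\end{aligned}$$

Hence $k\|d_k\|\le R+\|u_k\|\le R\big(1+\sqrt{1+k/\gamma}\big)$. The last inequality in (ii) holds because $k/\gamma\ge1$ and $(1+\sqrt2)^2<6$.

(iii) Write $x=x_k$, $y=x_{k+1}$ and $r_i=G_i(x,y)-G_i(\bar x_i,y)$. By convexity,

$$\langle G_i(\bar x_i,y),x_0-y\rangle\le f_i(\bar x_i,x_0)-f_i(\bar x_i,y)\le f_i(\bar x_i,x_0).$$

By C3),

$$\langle r_i,x_0-y\rangle\le\langle r_i,x_0-\bar x_i-d_k\rangle-\ell^{-1}\|r_i\|^2\le\frac\ell4\|x_0-\bar x_i-d_k\|^2 .$$

Since $\|d_k\|\le\|d_0\|$, these bounds and (2.1) with $z=x_0$ give $\langle d_k,x_{k+1}-x_0\rangle\le C$ for a constant $C>0$. Thus $\|x_{k+1}-x_0\|^2\le\|x_k-x_0\|^2+2C$, and so $\|x_k-x_0\|^2\le2Ck$.

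The numbers $b_k=\langle x_k-x_0,d_k\rangle$ satisfy

$$\|d_k\|^2=b_{k+1}-b_k-\langle x_{k+1}-x_0,d_{k+1}-d_k\rangle .$$

Summing over $N\le k<2N$ and using the Cauchy–Schwarz inequality, we obtain

$$N\|d_{2N}\|^2\le\sqrt{4CN}\,\bigg(2\|d_0\|+\Big(N\sum_{k\ge N}\|d_{k+1}-d_k\|^2\Big)^{1/2}\bigg)=o(N).$$

Therefore $d_k\to0$, and (3.1) completes the proof. □

**Remark 3.3.** For a scalar variational inequality with solution $x^*$, the standard theory of averaged maps [2] gives $\|d_k\|^2\le\|x_0-x^*\|^2/(\gamma(k+1))$. Part (ii) has the same order and leading constant, with $R$ in place of $\|x_0-x^*\|$. Its proof does not refer to any solution.

### 3.1 A special case: affine maps on a polyhedron

**Theorem 3.4.** *Consider $(SVVI)^w$ with a polyhedron $K$ and affine maps $F_i(x)=M_ix+b_i$ satisfying C3). If $\alpha>\ell/2$, then every bounded orbit satisfies $\sum_k\|d_k\|<\infty$ and converges to a solution.*

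*Proof.* Write $K=\{y:\langle a_j,y\rangle\le c_j,\ j=1,\dots,J\}$. For $x\in K$, put $d=d(x)=y_\alpha(x)-x$ and $D(x)=\phi_\alpha(x)-\phi_\alpha(y_\alpha(x))$. By Lemma 2.1,

$$\alpha d+\sum_i\xi_iF_i(x)+\sum_j\lambda_ja_j=0, \tag{3.2}$$

where $\lambda_j\ge0$ vanishes unless constraint $j$ is active at $x+d$. As $x\in K$, every term of $\Sigma=\sum_j\lambda_j\langle a_j,d\rangle$ is nonnegative. Multiplying (3.2) by $d$ gives

$$\langle F_i(x),d\rangle=\langle F_\xi(x),d\rangle=-\alpha\|d\|^2-\Sigma\quad\text{whenever }\xi_i>0. \tag{3.3}$$

Hence $\phi_\alpha(x)=\frac\alpha2\|d\|^2+\Sigma$, and (2.3) implies

$$D(x)\ge\Sigma+\frac\tau{2\alpha}\sum_i\xi_i\|M_id\|^2. \tag{3.4}$$

Let $B$ be a closed ball containing the orbit.

*Claim: $D(x)/\|d(x)\|^3\to\infty$ along every sequence in $K\cap B$ on which $0<\|d(x)\|\to0$.*

Suppose not. Passing to a subsequence and suppressing its index, we may assume that $D(x)\le C\|d\|^3$, $x\to\bar x$ and $d/\|d\|\to u$. We may also assume that the support of $\xi$ is constant and that all the ratios $\xi_i/\|d\|$ and $\lambda_j/\|d\|$ converge in $[0,\infty]$. From (3.2),

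$$\alpha\Big\langle\frac d{\|d\|},u\Big\rangle+\sum_i\frac{\xi_i}{\|d\|}\langle F_i(x),u\rangle+\sum_j\frac{\lambda_j}{\|d\|}\langle a_j,u\rangle=0. \tag{3.5}$$

The first term tends to $\alpha$. We obtain a contradiction by showing that all the others tend to zero.

Let $i$ be in the support of $\xi$. Since $\Sigma\le C\|d\|^3$, (3.3) gives $\langle F_i(\bar x),u\rangle=0$. If $\xi_i/\|d\|$ has a finite limit, the $i$th term therefore tends to zero. If the limit is infinite, (3.4) forces $M_iu=0$. As $M_i+M_i^T$ is positive semidefinite, this implies $M_i^Tu=0$. Then $\langle F_i(x),u\rangle=\langle F_i(\bar x),u\rangle=0$ for every $x$, and the $i$th term vanishes.

If $\lambda_j/\|d\|\to0$, the $j$th term tends to zero. Otherwise the estimate

$$0\le\frac{\lambda_j}{\|d\|}\Big\langle a_j,\frac d{\|d\|}\Big\rangle\le\frac\Sigma{\|d\|^2}\le C\|d\|$$

gives $\langle a_j,u\rangle=0$, and the $j$th term vanishes. This proves the claim.

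By the claim, the function

$$\omega(r)=\sup\{\|d(x)\|^3/D(x):x\in K\cap B,\ 0<\|d(x)\|\le r\},\qquad\sup\emptyset=0,$$

is finite for small $r>0$ and tends to zero with $r$. It is semialgebraic by the Tarski–Seidenberg theorem. A nonnegative semialgebraic function with limit zero at $0^+$ is at most $r^\varepsilon$ near $0$ for some $\varepsilon\in(0,1)$, by Puiseux expansion [3]. Since $d_k\to0$ by Theorem 3.2, we get $D(x_k)\ge\|d_k\|^{3-\varepsilon}$ for large $k$.

We finish with the usual Łojasiewicz summation (cf. [1]). We may assume that no $d_k$ is zero. Put $r_k=\sqrt{2\phi_\alpha(x_k)/\alpha}$, so that $r_{k+1}\le\|d_k\|\le r_k$. For large $k$ we have $r_k\le1$ and $r_k^2-r_{k+1}^2\ge\frac2\alpha r_{k+1}^{3-\varepsilon}$. If $r_k\le2r_{k+1}$, concavity gives

$$r_k^\varepsilon-r_{k+1}^\varepsilon\ge\frac\varepsilon2r_k^{\varepsilon-2}(r_k^2-r_{k+1}^2)\ge\frac\varepsilon{4\alpha}r_{k+1}.$$

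Otherwise $r_k^\varepsilon-r_{k+1}^\varepsilon\ge(2^\varepsilon-1)r_{k+1}$. Summing shows that $\sum_kr_k<\infty$, which proves the theorem. □

## 4 Orbits That Do Not Converge

All the examples are instances of $(SVVI)^w$ with $m=2$. Write points of $\mathbb R^{N+3}=\mathbb C\times\mathbb R\times\mathbb R^N$ as $x=(q,z,p)$, with $\langle q,q'\rangle=\operatorname{Re}(\bar qq')$. Superscripts $q,z,p$ denote the corresponding components of a vector. Define

$$A(q,z,p)=\big((\tfrac14-\mathrm i)q,\,-1,\,0\big).$$

This affine map satisfies C3) with $\ell=17/4$.

A curve orthogonal to a gradient field stays on a level set. In contrast, along a curve orthogonal to $A$, a counterclockwise loop of $q$ lowers $z$ by twice the enclosed area. This is the area law of Heisenberg geometry [11], and it drives our examples.

As in Bolte and Pauwels [4], we prescribe an orbit first and then interpolate it by a convex function. The next lemma is a convenient special case of convex interpolation (cf. [16]).

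**Lemma 4.1.** *Let $a_k,w_k\in\mathbb R^n$, $k\ge0$, and $\Delta_k=w_k-w_{k+1}$. Suppose that $\sum_k\|\Delta_k\|<\infty$ and*

$$\langle\Delta_k,a_j-a_{k+1}\rangle\ge0\ \text{ for } j\le k,\qquad\langle\Delta_k,a_j-a_{k+1}\rangle\le0\ \text{ for } j>k. \tag{4.1}$$

*Then there is a convex function $h:\mathbb R^n\to\mathbb R$ with $w_j\in\partial h(a_j)\cap\partial h(a_{j+1})$ for all $j$. Moreover, $w_0\in\partial h(a)$ whenever $\langle\Delta_k,a-a_{k+1}\rangle\ge0$ for all $k$.*

*Proof.* Let $w_\infty=\lim w_k$ and $t_+=\max\{t,0\}$. Put

$$h(x)=\langle w_\infty,x\rangle+\sum_{k\ge0}\big(\langle\Delta_k,x-a_{k+1}\rangle_+-\langle\Delta_k,a_0-a_{k+1}\rangle_+\big).$$

The $k$th term is convex and at most $\|\Delta_k\|\|x-a_0\|$ in absolute value, so $h$ is finite and convex. Suppose that $\langle\Delta_k,a-a_{k+1}\rangle$ is nonpositive for $k<j$ and nonnegative for $k\ge j$. Adding the subgradient inequalities of the terms gives $w_j=w_\infty+\sum_{k\ge j}\Delta_k\in\partial h(a)$. All the assertions are instances of this. □

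We also use the Moreau envelope $g(x)=\min_a\{h(a)+\frac12\|x-a\|^2\}$. It is convex and differentiable, $\nabla g$ satisfies C3) with $\ell=1$, and (see [2])

$$w\in\partial h(a)\quad\Longrightarrow\quad\nabla g(a+w)=w. \tag{4.2}$$

Thus every problem below satisfies C3) with $\ell=17/4$. The constructions work for each prescribed $\alpha>0$, however large.

### 4.1 Escape from a solvable problem

**Theorem 4.2.** *For every $\alpha>0$ there is a convex function $g$ on $\mathbb R^3$ with 1-Lipschitz gradient and the following property. The problem $(SVVI)^w$ with $F_1=\nabla g$, $F_2=A$ and $K=\mathbb R^3$ has a solution, and it has an orbit with $\|x_k\|\to\infty$ and $\phi_\alpha(x_k)\ge\alpha/2$ for all $k$.*

*Proof.* Let $Q=\sqrt{2(1+\alpha)}$ and

$$c(t)=(q(t),z(t))=\big(Qt^{1/2+\mathrm i},\ -t-64Q^2\log t\big).$$

For a large $T$, put $t_k=T+k$, $x_k=c(t_k)$, $v_k=x_k-x_{k+1}$, $w_k=\alpha v_k$ and $a_k=x_k-w_k$. We have

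$$|q'|=\tfrac{\sqrt5}2Qt^{-1/2},\qquad|q''|=\tfrac54Qt^{-3/2},\qquad z''=64Q^2t^{-2}.$$

*Interpolation.* The vector $\Delta_k/\alpha$ is a weighted average of $c''$ over $[t_k,t_{k+2}]$. Hence $\sum_k\|\Delta_k\|<\infty$ and, for large $T$ and $t=t_{k+1}$,

$$|\Delta_k^q|\le2\alpha Qt^{-3/2},\qquad\Delta_k^z\ge32\alpha Q^2t^{-2}. \tag{4.3}$$

Further, $a_k=\tilde c(t_k)$ for the curve $\tilde c(r)=c(r)+\alpha(c(r+1)-c(r))$. For $r\ge T$ and large $T$, its components satisfy $|\tilde q'(r)|\le2Qr^{-1/2}$ and $\tilde z'(r)\le-\frac12$. In particular,

$$|a_j^q-a_{k+1}^q|\le4Q\,|\sqrt{t_j}-\sqrt t|\le4Q\,|t_j-t|\,t^{-1/2}.$$

The $q$-components therefore contribute at most $8\alpha Q^2|t-t_j|t^{-2}$ in absolute value to $\langle\Delta_k,a_j-a_{k+1}\rangle$. The $z$-components contribute at least twice this amount, with the sign of $t-t_j$. Thus (4.1) holds, and

$$\langle\Delta_k,a_0-a_{k+1}\rangle\ge8\alpha Q^2(t-T)t^{-2}. \tag{4.4}$$

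Lemma 4.1 and (4.2) give a function $g$ with $\nabla g(x_k)=w_k$.

*The orbit.* A direct computation gives $-\langle A(c),c'\rangle=\frac78Q^2-1-64Q^2/t$. Since $A(x_k)=O(t_k^{1/2})$ and $v_k=-c'(t_k)+O(t_k^{-3/2})$,

$$\langle A(x_k),v_k\rangle=\tfrac78Q^2-1+O(1/t_k),\qquad\|v_k\|^2=1+O(1/t_k).$$

As $\frac78Q^2-1>\alpha$, for large $T$ we have $f_2(x_k,x_{k+1})\le-\alpha\|v_k\|^2=f_1(x_k,x_{k+1})$. Lemma 2.1 with $\xi=(1,0)$ shows that $x_{k+1}=y_\alpha(x_k)$. Moreover $v_k^z\ge1$, so $\|x_k\|\to\infty$ and $\phi_\alpha(x_k)=\frac\alpha2\|v_k\|^2\ge\frac\alpha2$.

*Solvability.* Since $w_0^z>0$, there is a $\hat q$ with $w_0^q+w_0^z(\frac14-\mathrm i)\hat q=0$. Let $\hat x=(\hat q,Z)$ with $Z\ge z(T)$. Then $\hat x-w_0=a_0+(\hat x-x_0)$, so (4.3) and (4.4) give

$$\langle\Delta_k,\hat x-w_0-a_{k+1}\rangle\ge\frac\alpha{t^2}\Big(8Q^2(t-T)-2Q|\hat q-q(T)|\sqrt t+32Q^2(Z-z(T))\Big).$$

For large $Z$, the right side is nonnegative for all $t\ge T$. Lemma 4.1 and (4.2) then give $F_1(\hat x)=w_0=-w_0^zF_2(\hat x)$. Hence $f_1(\hat x,y)$ and $f_2(\hat x,y)$ are never both negative, and $\hat x$ is a solution. □

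**Remark 4.3.** The hypothesis of Theorem 3.2(iii) therefore cannot be weakened to solvability of $weakVEP$. In this example $\zeta_{\alpha\beta}=(1-\alpha/\beta)\phi_\alpha$, so a D-gap stopping test with a small tolerance is never met.

For gradients of convex functions and $\alpha\ge\ell$, this cannot happen. By the descent lemma, every objective decreases by at least $\phi_\alpha(x_k)$ at step $k$, and solvability bounds some convex combination of the objectives from below on $K$.

### 4.2 Bounded orbits with a prescribed cluster set

The next lemma provides the orbits. The parameter $\iota$ allows it to serve both parts of Theorem 4.5.

**Lemma 4.4.** *Let $\Gamma\subset\mathbb R^N$ be nonempty, compact and connected, let $\alpha>0$, and let $\iota\in\{0,1\}$. There are numbers $s_k\in(0,1)$ and a bounded sequence $(x_k)$ in $\mathbb R^{N+3}$ with cluster set $\{(0,0)\}\times\Gamma$ such that, with*

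$$v_k=x_k-x_{k+1},\qquad\sigma_k=\langle A(x_k),v_k\rangle,\qquad\lambda_k=1-s_k-\iota\alpha\sigma_k,$$

*the following hold.*

(a) *$\sigma_k=\alpha(\|v_k\|^2+\iota\sigma_k^2)$ and $\lambda_k>0$.*

(b) *The vectors $w_k=(\alpha v_k-s_kA(x_k))/\lambda_k$ satisfy the hypotheses of Lemma 4.1, both with $a_k=x_k$ and with $a_k=x_k-w_k$.*

*Proof.* **Step 1: a curve orthogonal to $A$.** Fix a point of $\Gamma$. By compactness and connectedness, for each $l\ge1$ there is a finite chain in $\Gamma$ that starts and ends at this point, has steps at most $1/l$, and passes within $1/l$ of every point of $\Gamma$. Concatenate these chains into a sequence $(P_j)$, and set

$$P(t)=P_j+\chi(t-j)(P_{j+1}-P_j),\qquad j\le t\le j+1.$$

Here $\chi:[0,1]\to[0,1]$ is smooth, equal to $0$ near $0$ and equal to $1$ near $1$. The function $P$ and each of its derivatives are bounded, and the cluster set of $P$ at infinity is $\Gamma$.

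For $\theta\ge\theta_0\ge3$, put $\rho=1/\theta$, $s=\exp(-\theta)$ and

$$c(\theta)=(q,z,p)=\big(\rho\exp(\mathrm i\theta),\ \rho+\tfrac18\rho^2,\ P(\log\log\theta)\big).$$

The number $\theta_0$ will be large. All estimates below are uniform in $\theta\ge\theta_0$ and in the indices. The constants in $O(\cdot)$ do not depend on $\theta_0$, and $o(\cdot)$ refers to $\theta_0\to\infty$.

The curve $c$ and its first three derivatives are bounded. We have $q'=(\mathrm i-\rho)q$, $z'=-\rho^2-\frac14\rho^3$ and $p',p''=o(\rho)$. It follows that

$$\langle A(c),c'\rangle=0,\qquad\nu:=-c'-A(c)=\big((\rho-\tfrac14)q,\ 1-z',\ -p'\big),$$

$$\nu-\nu'=\big((\tfrac{\mathrm i-1}4+o(1))\,q,\ 1+o(1),\ o(\rho)\big). \tag{4.5}$$

**Step 2: exact discrete steps.** Call a $C^1$ function of $\theta$ *negligible* if it and its derivative are $O(s)$. This property is preserved by sums, and by multiplication by bounded functions with bounded derivative. Put $\eta=s/\alpha$ and

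$$u(\theta)=\frac{c(\theta)-c(\theta+\eta)}\eta=-\int_0^1c'(\theta+t\eta)\,dt .$$

Since $c''$ and $c'''$ are bounded, $u+c'$ is negligible. Hence so is $\epsilon:=\langle A(c),u\rangle=\langle A(c),u+c'\rangle$.

Let $\mathbf e=(0,1,0)$, and consider the following equation for $\delta\in\mathbb R$:

$$\epsilon+\delta=s\big(\|u-\delta\mathbf e\|^2+\iota(\epsilon+\delta)^2\big). \tag{4.6}$$

It has the form $\delta=\beta_0+\beta_1\delta+\beta_2\delta^2$ with negligible coefficients. For large $\theta_0$, it has the negligible root

$$\delta=\frac{2\beta_0}{1-\beta_1+\sqrt{(1-\beta_1)^2-4\beta_0\beta_2}} .$$

Define the following functions of $\theta$:

$$v=\eta(u-\delta\mathbf e),\qquad\sigma=\langle A(c),v\rangle=\eta(\epsilon+\delta),\qquad\lambda=1-s-\iota\alpha\sigma,\qquad w=\frac{\alpha v-sA(c)}\lambda .$$

Multiplying (4.6) by $\eta$ gives $\sigma=\alpha(\|v\|^2+\iota\sigma^2)$. The function $\lambda-1$ is negligible, so $\lambda>0$ for large $\theta_0$, and $w/s-\nu$ is negligible. As $s'=-s$, we obtain

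$$w'=-s\big(\nu-\nu'+O(s)\big). \tag{4.7}$$

Let $\theta_{k+1}=\theta_k+\eta(\theta_k)$, and let a subscript $k$ denote evaluation at $\theta_k$. Since $\eta$ is positive and continuous, $\theta_k\to\infty$. For large $\theta_0$ we have $s_k-s_{k+1}\ge s_k\eta_k/2$, and hence

$$\eta_k\delta_k=O(s_k-s_{k+1}). \tag{4.8}$$

We may therefore define

$$x_k=c(\theta_k)-\Big(\sum_{j\ge k}\eta_j\delta_j\Big)\mathbf e .$$

Then $x_k-x_{k+1}=v(\theta_k)$. Also $A(x_k)=A(c(\theta_k))$, because $A$ does not depend on $z$. Thus $v_k,\sigma_k,\lambda_k,w_k$ are the quantities in the statement, and (a) holds.

Finally, $x_k-c(\theta_k)\to0$, $\theta_{k+1}-\theta_k\to0$, and $c'$ is bounded. So $(x_k)$ is bounded and has the same cluster set as $c$, namely $\{(0,0)\}\times\Gamma$.

**Step 3: the interpolation inequalities.** Integrating (4.7) and using (4.5), we get $\Delta_k=(s_k-s_{k+1})b_k$, where

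$$|b_k^q|\le\big(\tfrac{\sqrt2}4+o(1)\big)\rho_{k+1},\qquad b_k^z=1+o(1),\qquad\|b_k^p\|=o(\rho_{k+1}). \tag{4.9}$$

In particular, $\sum_k\|\Delta_k\|<\infty$ and $w_j-w_l=O(|s_j-s_l|)$. Since $ds/d\rho=\theta^2\exp(-\theta)$, we have $|s_j-s_l|=o(|\rho_j-\rho_l|)$. Together with (4.8), this gives, for either choice of $(a_k)$,

$$a_j-a_l=c(\theta_j)-c(\theta_l)+o(|\rho_j-\rho_l|). \tag{4.10}$$

Let $t=|\rho_j-\rho_l|/\max\{\rho_j,\rho_l\}\in[0,1)$. Then

$$|q_j-q_l|\le|\rho_j-\rho_l|+\min\{\rho_j,\rho_l\}\,|\theta_j-\theta_l|=(1+o(1))\,t .$$

Since $P$ and $P'$ are bounded and $|\log(\theta_j/\theta_l)|=-\log(1-t)$,

$$\|p_j-p_l\|\le C\min\{1,-\log(1-t)\}\le2Ct .$$

Also $z_j-z_l=(1+o(1))(\rho_j-\rho_l)$.

Take $l=k+1$, so that $\rho_{k+1}t\le|\rho_j-\rho_{k+1}|$. Combining these three estimates with (4.9) and (4.10) yields

$$\big|\langle b_k,a_j-a_{k+1}\rangle-(\rho_j-\rho_{k+1})\big|\le\big(\tfrac{\sqrt2}4+o(1)\big)|\rho_j-\rho_{k+1}| .$$

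For large $\theta_0$, the inner product thus has the sign of $\rho_j-\rho_{k+1}$ for all $j$ and $k$. This is (4.1). □

**Theorem 4.5.** *Let $\Gamma\subset\mathbb R^N$ be nonempty, compact and connected, and let $\alpha>0$. Each of the following classes contains a problem $(SVVI)^w$ with a bounded orbit whose cluster set is an isometric copy of $\Gamma$.*

(i) *$K=\mathbb R^{N+3}$, $F_1=\nabla g$ for a convex function $g$ with 1-Lipschitz gradient, and $F_2=A$.*

(ii) *$K\subset\mathbb R^{N+3}\times\mathbb R$ is compact and convex, and the maps are the affine maps $F_1(x,r)=(0,1)$ and $F_2(x,r)=(A(x),0)$.*

*Proof.* For either value of $\iota$, Lemma 4.4(a) gives

$$\langle w_k,v_k\rangle=\frac{\alpha\|v_k\|^2-s_k\sigma_k}{\lambda_k}=\frac{\sigma_k-\iota\alpha\sigma_k^2-s_k\sigma_k}{\lambda_k}=\sigma_k. \tag{4.11}$$

In both parts we use the weight $\xi=(1-s_k,s_k)$ at step $k$.

(i) Take $\iota=0$ and $a_k=x_k-w_k$. Lemma 4.1 and (4.2) give $g$ with $\nabla g(x_k)=w_k$. By (4.11), $f_1(x_k,x_{k+1})=f_2(x_k,x_{k+1})=-\sigma_k$. By the definition of $w_k$, we have $F_\xi(x_k)=\alpha v_k$. Lemma 2.1 shows that $x_{k+1}=y_\alpha(x_k)$.

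(ii) Take $\iota=1$ and $a_k=x_k$, and let $h$ be given by Lemma 4.1. Put $X_k=(x_k,h(x_k))$. Let $K$ be the intersection of the epigraph of $h$ with a closed ball containing all the $X_k$.

Since $w_k$ is a subgradient at both $x_k$ and $x_{k+1}$, (4.11) gives $h(x_k)-h(x_{k+1})=\sigma_k$. Thus $X_k-X_{k+1}=(v_k,\sigma_k)$, and $f_1(X_k,X_{k+1})=f_2(X_k,X_{k+1})=-\sigma_k$. Moreover,

$$\alpha(X_k-X_{k+1})-F_\xi(X_k)=\big(\alpha v_k-s_kA(x_k),\ \alpha\sigma_k-1+s_k\big)=\lambda_k(w_k,-1).$$

This vector is normal to $K$ at $X_{k+1}$, because $\lambda_k>0$ and $w_k\in\partial h(x_{k+1})$. By Lemma 2.1, $X_{k+1}=y_\alpha(X_k)$.

As $\sigma_k\ge0$, the bounded sequence $h(x_k)$ is nonincreasing and has a limit $r^*$. The cluster set of $(X_k)$ is therefore $\{(0,0)\}\times\Gamma\times\{r^*\}$. □

**Corollary 4.6.** *Up to isometry, the cluster sets of bounded orbits of finite-dimensional problems satisfying C3), with $\alpha>\ell/2$, are exactly the nonempty compact connected subsets of Euclidean spaces.*

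*Proof.* Every such set occurs, by Theorem 4.5 with $\alpha>17/8$. Conversely, a bounded orbit has $x_{k+1}-x_k\to0$ by Theorem 3.2. By Ostrowski's theorem [13], a bounded sequence with this property has a nonempty compact connected cluster set. □

**Remark 4.7.** Taking $\Gamma=[0,1]$ shows that Theorem 3.4 fails in $\mathbb R^4$ if one map is allowed to be nonaffine, and in $\mathbb R^5$ if $K$ is allowed to be nonpolyhedral.

The gap can be very small along these orbits. In part (i), $\exp(\theta_{k+1})-\exp(\theta_k)\to1/\alpha$ and $\|v_k\|\sim\eta_k\rho_k$. Hence

$$\phi_\alpha(x_k)=\frac\alpha2\|v_k\|^2\sim\frac\alpha{2k^2(\log k)^2}.$$

By (2.2), a bound $O(k^{-2}(\log k)^{-2-\varepsilon})$ with any $\varepsilon>0$ would already force convergence.

## 5 Conclusions

For cocoercive data and $\alpha>\ell/2$, iterating the maximizer behind the D-gap function $\zeta_{\alpha\beta}$ reduces the gap at the classical rate along bounded orbits. No potential and no common solution of the scalar problems are needed. Bounded orbits converge for affine maps on polyhedra, and all orbits converge linearly under C1) and C2) with $\alpha>L^2/(2\mu)$. In general, however, cluster sets of bounded orbits are restricted only by compactness and connectedness, and on an unbounded feasible set solvability does not ensure that the gap vanishes.

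We do not know whether a bounded orbit of a cocoercive problem with $\alpha>\ell/2$ can fail to converge in dimension two or three. We also do not know whether solvability can replace boundedness in Theorem 3.4.

## References

[1] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009) 5–16.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.* 195 (2022) 553–603.

[5] C. Charitha, D-gap functions and error bounds for vector equilibrium problems, *Pacific J. Optim.* 20 (2024) 135–162.

[6] C. Charitha and J. Dutta, Regularized gap functions and error bounds for vector variational inequalities, *Pacific J. Optim.* 6 (2010) 497–510.

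[7] J. Fliege and B.F. Svaiter, Steepest descent methods for multicriteria optimization, *Math. Methods Oper. Res.* 51 (2000) 479–494.

[8] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.* 53 (1992) 99–110.

[9] L.M. Graña Drummond and A.N. Iusem, A projected gradient method for vector optimization problems, *Comput. Optim. Appl.* 28 (2004) 5–29.

[10] A.N. Iusem and V. Mohebbi, Extragradient methods for vector equilibrium problems in Banach spaces, *Numer. Funct. Anal. Optim.* 40 (2019) 993–1022.

[11] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, American Mathematical Society, 2002.

[12] S.B. Nadler, Jr., Multi-valued contraction mappings, *Pacific J. Math.* 30 (1969) 475–488.

[13] A.M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, 1966.

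[14] H. Tanabe, E.H. Fukuda and N. Yamashita, Convergence rates analysis of a multiobjective proximal gradient method, *Optim. Lett.* 17 (2023) 333–350; arXiv:2010.08217.

[15] H. Tanabe, E.H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333.

[16] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017) 307–345.

[17] N. Yamashita, K. Taji and M. Fukushima, Unconstrained optimization reformulations of variational inequality problems, *J. Optim. Theory Appl.* 92 (1997) 439–456.

[18] D.L. Zhu and P. Marcotte, Co-coercivity and its role in the convergence of iterative schemes for solving variational inequalities, *SIAM J. Optim.* 6 (1996) 714–726.
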